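\documentclass[11pt,letterpaper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\opK}{\mathsf{K}}
\newcommand{\opR}{\mathsf{R}}
\newcommand{\opT}{\mathsf{T}}
\newcommand{\Reach}{\mathrm{Reach}^{\flat}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{A Polynomial-Size Linear Program Between Box-Based Lagrangian
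Approximations and Stochastic Reach Sets of Linear Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lagrangian methods underapproximate the stochastic reach set of a target tube by
the robust reach set for a bounded set of disturbances of probability $\alpha$.
That robust set is intractable in high dimension. We show that, when the
disturbance set is a box in the independent noise coordinates, it need not be
computed. Consider a linear system with Gaussian noise and polyhedral state and
input constraints, and suppose that the dimensions, the number of constraints
and $1/\epsilon$ are bounded by a fixed power of the horizon. A randomized
polynomial-time algorithm then writes down one linear program whose projection,
with high probability, contains the level-$\alpha$ Lagrangian sets of all
time-invariant boxes and lies inside the stochastic reach set of level
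$\alpha-\epsilon$. The constraints are not relaxed, the noise is not reduced,
and each feasible point yields a feedback controller. The shape of the
disturbance set matters: for the usual confidence ellipsoid, deciding membership
in any such intermediate set is \#P-hard. The main tool is a family of
low-degree Hermite multipliers that preserve positivity up to an exponentially
small, dimension-free error. The exponent in the running time is very large, so
the result concerns complexity rather than practice.
\end{abstract}

\section{Introduction}

Stochastic reachability asks from which initial states a feedback controller can
keep a noisy system inside a target tube with probability at least $\alpha$.
Dynamic programming characterizes this \emph{stochastic reach set}
\cite{abate,summers}, but a grid is exponential in the state dimension.
Scenario trees are exponential in the horizon \cite{shapiro}. Scalable
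underapproximations are available if one gives up feedback \cite{vinodoishi}.

Gleason, Vinod and Oishi \cite{gleason} keep feedback and avoid the grid. They
fix a bounded set in which the disturbance stays with probability $\alpha$, and
use the recursion of Bertsekas and Rhodes \cite{bertsekasrhodes} to find the
states that are safe against every disturbance in it. This \emph{disturbance
minimal reach set} lies inside the stochastic reach set. For convex problems, so
does the convex hull of the sets obtained from several disturbance sets. They
identify vertex-facet enumeration as the obstacle to scalability. Their
experiments reach dimension six with one box, and dimension four with several
boxes or with an approximated ellipsoid.

Later work has treated this obstacle as a question of set representation.
Zonotopes \cite{yangozay} and constrained zonotopes \cite{yangzhang,vinodweiss}
reach much higher dimensions, but they return a subset of the disturbance
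minimal reach set, and thus add a second layer of conservatism. Some loss seems
unavoidable on this route, because a single exact Minkowski difference is
already intractable for constrained zonotopes \cite{yangzhang}. Affine,
polynomial and bounded-memory decision rules \cite{bental,iancu,guigues} also
give subsets. Closest to our approach are \cite{vayanos}, which samples the
constraints of a robust problem over a chosen class of decision rules, and
\cite{nemirovski}, which relaxes robust feasibility to feasibility with high
probability in a restricted multistage model. We know of no earlier method that
is polynomial in both the dimension and the horizon and is guaranteed to certify
every state that the Lagrangian recursion certifies.

In this paper we approximate the disturbance minimal reach set from the
\emph{outside}, while staying inside a stochastic reach set. For linear systems
with Gaussian noise and polyhedral constraints, Theorem~\ref{thm:main} gives a
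randomly generated linear program whose projection $\cS$ satisfies, with high
probability,
\begin{equation}\label{eq:sandwich}
 \mathrm{Co}\Big(\bigcup_{\cE}\Reach(\cE)\Big)\ \subseteq\ \cS\ \subseteq\
 \cL(\alpha-\epsilon).
\end{equation}
The union is over all boxes $\cE$ of disturbance sequences that have probability
at least $\alpha$ and extend at least $\kappa\sqrt{\log Q}$ standard deviations
in each coordinate direction. Here $Q$ bounds the problem dimensions and
$1/\epsilon$. For each fixed $\kappa>0$ the program has size polynomial in $Q$.
When $Q$ is at most a fixed power of the horizon, the width condition is
automatic for time-invariant boxes (Corollary~\ref{cor:main}). In that regime
one linear program dominates the multiple-set algorithm of \cite{gleason} run
with infinitely many boxes, at a cost of $\epsilon$ in probability. No
stability, controllability or strict feasibility is assumed. In contrast,
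Theorem~\ref{thm:hard} shows that for the confidence ellipsoid it is \#P-hard to
decide membership in any set with the corresponding property.

The idea is that a likely box is much wider than a typical disturbance
coordinate, so a robust controller is prepared for far more noise than it
usually meets. We spend this surplus to replace it by a sum of terms, each of
which depends on a constant number of scalar disturbances. The difficulty is
that the constraints are one-sided and may have almost no slack. An $L^2$
estimate for plain truncation would need a degree that grows with $Q$. We
instead construct operators of constant degree that nearly preserve the
\emph{sign} of a function (Theorem~\ref{thm:kernel}).

Several ingredients are borrowed. The sampled constraints have the conditional
value-at-risk form of \cite{rockafellar}. Optimizing a product measure through
piecewise linear quantile functions is known in variational inference
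\cite{jiang}. Entropy bounds on low-degree coefficients appear in
\cite{impagliazzo}, and nonnegative slack functions are approximated by
functions of few variables in \cite{chan}. Our hardness proof uses the sum-check
protocol \cite{lfkn}.

Section~\ref{sec:prelim} fixes notation and states the problems.
Section~\ref{sec:lp} presents the linear program and proves \eqref{eq:sandwich}
from an approximation theorem, which is established in
Section~\ref{sec:operators}. Section~\ref{sec:hard} treats ellipsoids,
Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion}
concludes.

\section{Preliminaries}\label{sec:prelim}

We write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$, and use $\mathrm{Co}$ for the
convex hull and $\KL$ for relative entropy. The standard Gaussian measure in any
dimension is $\gamma$, and $\|\cdot\|_s$ is the $L^s$ norm. A function is
\emph{multi-affine} if it is affine in each scalar variable separately. The
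constants in $O(\cdot)$ are absolute.

\subsection{Gaussian analysis and convex order}

Let $\Pi_j$ be the orthogonal projection of $L^2(\gamma)$ onto the span of the
Hermite polynomials of total degree $j$. The Ornstein--Uhlenbeck operator is
$\opT_\varrho f(z)=\E f(\varrho z+\sqrt{1-\varrho^2}\,\xi)$ with
$\xi\sim\gamma$, and $\opT_\varrho=\sum_j\varrho^j\Pi_j$
\cite[Ch.~11]{odonnell}. We use three classical facts.

\begin{itemize}
\item[(P1)] \emph{Hypercontractivity} \cite{nelson}: If $1<s\le s'$ and
$\varrho^2\le(s-1)/(s'-1)$, then $\|\opT_\varrho f\|_{s'}\le\|f\|_s$. This also
holds for Hilbert space valued $f$, since
$|\opT_\varrho f|\le\opT_\varrho|f|$.
\item[(P2)] \emph{Maximum entropy} \cite{cover}: Among probability measures with
mean $\mu$ and covariance $\Sigma\succ0$, the Gaussian minimizes
$\KL(\cdot\|\gamma)$. The minimum is
$\frac12\big(|\mu|^2+\mathrm{tr}(\Sigma-I)-\log\det\Sigma\big)$.
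\item[(P3)] \emph{Martingale coupling} \cite{strassen}: Let $Y$ and $W$ be real
random variables of mean zero with $\E(Y-z)_+\le\E(W-z)_+$ and
$\E(-Y-z)_+\le\E(-W-z)_+$ for all $z\ge0$. Then they can be coupled so that
$\E[W\mid Y]=Y$.
\end{itemize}

\subsection{System description}

Consider the linear time-varying system
\begin{equation}\label{eq:system}
 x_{k+1}=A_kx_k+B_ku_k+G_kw_k,\qquad k=0,\dots,N-1,
\end{equation}
with state $x_k\in\R^n$, input $u_k\in\cU\subset\R^m$, disturbance
$w_k\in\R^p$, and target tube $\cT_0,\dots,\cT_N\subseteq\R^n$.

\begin{assumption}\label{as:main}
The $w_k$ are independent standard Gaussian vectors. The sets $\cT_k$ are
polyhedra and $\cU$ is a nonempty polytope, all given by linear inequalities.
All data are rational.
\end{assumption}

A general covariance is represented through $G_k$, and a nonzero mean by
translating the tube. Write $x=x_0$, stack the inputs into $u\in\R^{mN}$, and
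stack the disturbances into $w\in\R^D$ with $D=pN$. The index
$s\in\{1,\dots,D\}$ always refers to a scalar coordinate of $w$. After
eliminating the states, the requirements $x_k\in\cT_k$ and $u_k\in\cU$ become
\begin{equation}\label{eq:constraints}
 g_i(x,u,w)\ge0,\qquad i=1,\dots,J,
\end{equation}
with affine functions $g_i$.

\subsection{Stochastic and disturbance minimal reachability of a target tube}

A policy $u(\cdot)$ is \emph{causal} if each $u_k$ depends only on the
disturbances before time $k$. Let $V(x)$ be the supremum of the probability of
\eqref{eq:constraints} over Borel causal policies with inputs in $\cU$. By
dynamic programming this is also the optimal value over Markov state feedback
policies \cite{bertsekasshreve}. The \emph{stochastic $\alpha$-level reach set}
is
\[
 \cL(\alpha)=\{x:V(x)\ge\alpha\}.
\]
For $\cE=\cE_0\times\dots\times\cE_{N-1}\subset\R^D$, the \emph{disturbance
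minimal reach set} is
\[
 \Reach(\cE)=\{x:\text{some causal policy satisfies \eqref{eq:constraints} for
 all }w\in\cE\}.
\]
This is the set computed by the Lagrangian recursion. In \cite{gleason} the
disturbance set is \emph{time-invariant}, meaning $\cE=\cE_0^N$, and
$\gamma(\cE_0)=\alpha^{1/N}$ gives $\Reach(\cE)\subseteq\cL(\alpha)$. A
\emph{box} is a product $I_1\times\dots\times I_D$ of compact intervals. It need
not be centered or time-invariant.

\subsection{Problem statements}

Fix rational numbers $0<\epsilon<\alpha<1$ and an integer
\[
 Q\ge\max\{10,\ n,\ mN,\ pN,\ J,\ 1/\epsilon\}.
\]

\begin{problem}\label{prob:box}
Compute, in polynomial time, a subset of $\cL(\alpha-\epsilon)$ that contains
the disturbance minimal reach set of a box of probability $\alpha$, together
with controllers that achieve the level $\alpha-\epsilon$.
\end{problem}

\begin{problem}\label{prob:all}
Do so for all time-invariant boxes of probability at least $\alpha$ at once.
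\end{problem}

\begin{problem}\label{prob:ball}
Determine whether the box in Problem~\ref{prob:box} can be replaced by the
confidence ellipsoid.
\end{problem}

\section{A linear program between the Lagrangian and stochastic reach sets}
\label{sec:lp}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Fix $\kappa\in(0,1]$ and put $r=\kappa\sqrt{\log Q}$. Under
Assumption~\ref{as:main}, Algorithm~\ref{alg:lp} constructs a linear program
with at most $C_\kappa Q^{O(1/\kappa^2)}$ variables and inequalities, in time
polynomial in this bound and in the length of the data. Here $C_\kappa$ depends
only on $\kappa$. With probability at least $1-2^{-Q}$, the projection $\cS$ of
its feasible set onto the variable $x$ has both of the following properties.
\begin{itemize}
\item[(a)] $\cS\subseteq\cL(\alpha-\epsilon)$, and each feasible point specifies
a causal controller that succeeds from $x$ with probability at least
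$\alpha-\epsilon$.
\item[(b)] $\Reach(\cE)\subseteq\cS$ for every box $\cE\supseteq[-r,r]^D$ with
$\gamma(\cE)\ge\alpha$.
\end{itemize}
\end{theorem}

Since $\cS$ is convex, \eqref{eq:sandwich} follows. To obtain a subset of
$\cL(\alpha)$ itself, one runs the algorithm at level $\alpha+\epsilon$. The
next corollary addresses Problems~\ref{prob:box} and~\ref{prob:all}.

\begin{corollary}\label{cor:main}
Fix $K\ge1$. Under Assumption~\ref{as:main}, a randomized algorithm running in
time polynomial in $Q$ and the length of the data constructs a linear program
whose projection $\cS$, with probability at least $1-2^{-Q}$, lies in
$\cL(\alpha-\epsilon)$ and satisfies the following.
\begin{itemize}
\item[(a)] If $Q\le(pN)^K$, then $\cS\supseteq\Reach(I^D)$ for every compact
interval $I$ with $\gamma(I^D)\ge\alpha$.
\item[(b)] If $Q\le N^K$, then $\cS\supseteq\Reach(\cE_0^N)$ for every box
$\cE_0\subset\R^p$ with $\gamma(\cE_0)\ge\alpha^{1/N}$.
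\end{itemize}
\end{corollary}

The proofs are completed in Section~\ref{sub:contain}.

\subsection{Construction of the linear program}

Let $q=Q^7$. Let $v_1,\dots,v_D$ be independent symbols in $\{0,\dots,q\}$,
where $0$ and $q$ have probability $1/(2q)$ and every other value has
probability $1/q$. Let $\cP_d$ be the space of sums of functions that each
depend on at most $d$ symbols. It has the basis
\[
 e_\tau(v)=\prod_{s:\,\tau_s\ne0}\mathbf 1[v_s=\tau_s],
\]
where $\tau\in\{0,\dots,q\}^D$ has at most $d$ nonzero entries. Its dimension is
$P\le(1+Dq)^d\le Q^{9d}$. Let $|\Phi|_c$ be the largest absolute coefficient of
$\Phi\in\cP_d$. By inclusion--exclusion, each coefficient is a signed sum of at
most $2^d$ values of $\Phi$. Hence
\begin{equation}\label{eq:coef}
 |\Phi|_c\le2^d\|\Phi\|_\infty,\qquad\|\Phi\|_\infty\le P|\Phi|_c .
\end{equation}

The decision variables are:
\begin{itemize}
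\item the initial state $x$ and scalars $\beta_1,\dots,\beta_J\ge0$;
\item knots $-Q\le t_{s,0}<\dots<t_{s,q}\le Q$ for each $s$, with consecutive
gaps at least $q^{-2}$;
\item the coefficients of a rule $u(v)$ with entries in $\cP_d$, in which $u_k$
uses only the symbols of disturbances before time $k$.
\end{itemize}
Put $t(v)=(t_{s,v_s})_s$ and $\Phi_i(v)=g_i(x,u(v),t(v))$. Then
$\Phi_i\in\cP_d$, and its coefficients are affine in the decision variables.

The knots play the role of the disturbance set. Let $\nu_s$ spread mass $1/q$
uniformly over each interval $[t_{s,j-1},t_{s,j}]$, and let
$\nu=\nu_1\otimes\dots\otimes\nu_D$. Direct integration gives
\[
 \KL(\nu\|\gamma)=\frac D2\log2\pi+\frac1q\sum_{s=1}^D\sum_{j=1}^q
 \Big[\frac{(t_{s,j}+t_{s,j-1})^2}{8}+\frac{(t_{s,j}-t_{s,j-1})^2}{24}
 -\log\big(q(t_{s,j}-t_{s,j-1})\big)\Big].
\]
This is a sum of convex functions of one linear form each, with domains and
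derivatives bounded by $Q^{O(1)}$. Replacing each by a maximum of $Q^{O(1)}$
rational affine functions gives a convex piecewise linear $\Lambda(t)$ with
$\KL(\nu\|\gamma)\le\Lambda(t)\le\KL(\nu\|\gamma)+Q^{-3}$. Choose a rational
$\Lambda_0$ with $4Q^{-3}\le\Lambda_0-\log(1/\alpha)\le5Q^{-3}$, and put
$\Gamma=Q^{17d}$. Given independent samples $v^1,\dots,v^M$ of $v$, the
constraints are
\begin{subequations}\label{eq:lp}
\begin{align}
 \Lambda(t)&\le\Lambda_0,\label{eq:lp-a}\\
 |\Phi_i|_c&\le\Gamma\beta_i,& i&=1,\dots,J,\label{eq:lp-b}\\
 \frac1M\sum_{l=1}^M\big(\beta_i-\Phi_i(v^l)\big)_+&\le2Q^{-6}\beta_i,
 & i&=1,\dots,J.\label{eq:lp-c}
\end{align}
\end{subequations}
With the usual auxiliary variables, these are linear inequalities.

\begin{lemma}\label{lem:sample}
There is $M=Q^{O(d)}$ such that, with probability at least $1-2^{-Q}$,
\begin{equation}\label{eq:sample}
 \Big|\frac1M\sum_{l=1}^M\big(1-\Phi(v^l)\big)_+-\E(1-\Phi)_+\Big|\le Q^{-6}
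 \quad\text{for all $\Phi\in\cP_d$ with $|\Phi|_c\le\Gamma$.}
\end{equation}
\end{lemma}

\begin{proof}
Round each coefficient toward zero to a multiple of $Q^{-6}/(4P)$. By
\eqref{eq:coef} this changes $\Phi$ by at most $Q^{-6}/4$ everywhere, and it
leaves at most $(9P\Gamma Q^6)^P$ functions. For each of them
$0\le(1-\Phi)_+\le2P\Gamma$. By Hoeffding's inequality, a deviation above
$Q^{-6}/2$ has probability at most $2\exp(-M/(8P^2\Gamma^2Q^{12}))$. A union
bound finishes the proof.
\end{proof}

\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{System \eqref{eq:system}; target tube; input set; $\alpha$, $\epsilon$,
$Q$, $\kappa$}
\Output{A linear program whose projection onto $x$ is $\cS$}
Take $d_0$ and $Q_0$ from Theorem~\ref{thm:transfer} below\;
Set $d\leftarrow d_0$ if $Q\ge Q_0$, and $d\leftarrow D$ otherwise\;
Draw $v^1,\dots,v^M$, with $M$ from Lemma~\ref{lem:sample}\;
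Return the constraints \eqref{eq:lp} and the bounds on the variables\;
\caption{Underapproximation of the stochastic reach set by one linear program.}
\label{alg:lp}
\end{algorithm}

\subsection{Underapproximation of the stochastic reach set}

\begin{proposition}\label{prop:sound}
If \eqref{eq:sample} holds, then so does Theorem~\ref{thm:main}(a).
\end{proposition}

\begin{proof}
Take a feasible point and draw $w\sim\nu$. Round each $w_s$ independently to one
of its two neighboring knots, without bias, and let $v_s$ be the index of that
knot. Then $v$ has the distribution specified above, and $\E[t(v)\mid w]=w$.
Define
\[
 \hat u(w)=\E[u(v)\mid w].
\]
This policy is causal. It is evaluated by replacing each indicator in the basis
$e_\tau$ by a piecewise linear hat function of $w_s$. Since $g_i$ is affine,
$g_i(x,\hat u(w),w)=\E[\Phi_i\mid w]$.

If $\beta_i=0$, then $\Phi_i=0$ by \eqref{eq:lp-b}, and constraint $i$ holds.
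Otherwise \eqref{eq:lp-b}, \eqref{eq:lp-c} and \eqref{eq:sample} give
$\E(1-\Phi_i/\beta_i)_+\le3Q^{-6}$. By the inequalities of Jensen and Markov,
constraint $i$ then fails with $\nu$-probability at most $3Q^{-6}$. So the
subset $\Omega$ of the support of $\nu$ on which all constraints hold has
$\nu(\Omega)\ge1-3JQ^{-6}\ge1-Q^{-4}$.

The binary entropy of $\nu(\Omega)$ is therefore at most
$Q^{-4}(4\log Q+1)\le2Q^{-3}$. The data processing inequality and
\eqref{eq:lp-a} give
\[
 \nu(\Omega)\log\frac1{\gamma(\Omega)}-2Q^{-3}\le\KL(\nu\|\gamma)
 \le\log\frac1\alpha+5Q^{-3}.
\]
Since $\log(1/\alpha)\le\log Q$, we obtain
$\log(1/\gamma(\Omega))\le\log(1/\alpha)+8Q^{-3}$, and so
$\gamma(\Omega)\ge\alpha-\epsilon$. Finally, apply a fixed input from $\cU$
whenever a past disturbance has left the range of its knots or
$\hat u_k\notin\cU$. This makes the policy admissible and changes nothing on
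$\Omega$.
\end{proof}

\subsection{Containment of the disturbance minimal reach sets}\label{sub:contain}

The following theorem turns a robust policy into a rule in $\cP_d$. Its proof is
deferred to Section~\ref{sub:transfer}.

\begin{theorem}\label{thm:transfer}
For $\kappa\in(0,1]$ there are $d_0=O(1/\kappa^2)$ and $Q_0$ such that the
following holds for $Q\ge Q_0$, $d=d_0$ and $r=\kappa\sqrt{\log Q}$. Let
$\cE=\prod_sI_s$ be a box with $[-r,r]\subseteq I_s\subseteq[-Q,Q]$. Let
$y_s=y_s(v_s)\in I_s$ satisfy
\begin{equation}\label{eq:tail}
 \Prob(|y_s|>z)\le4e^{-z^2/4}+2Q^{-7}\qquad\text{for all }z\ge0.
\end{equation}
Then there is a linear map $\opR$ from multi-affine functions on $\R^D$ to
$\cP_d$ such that:
\begin{itemize}
\item[(i)] $\opR1=1$ and $\opR w_s=y_s$ for all $s$;
\item[(ii)] if $f$ does not depend on $w_s$, then $\opR f$ does not depend on
$v_s$;
\item[(iii)] if $0\le f\le1$ on $\cE$, then $\E(\opR f)_-\le Q^{-15}$ and
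$\|\opR f\|_\infty\le Q^{7d}$.
\end{itemize}
\end{theorem}

Property (i) preserves the dynamics, (ii) preserves causality, and (iii) nearly
preserves the constraints.

\begin{proposition}\label{prop:complete}
If \eqref{eq:sample} holds, then so does Theorem~\ref{thm:main}(b). If $Q<Q_0$,
the condition $\cE\supseteq[-r,r]^D$ can be dropped.
\end{proposition}

\begin{proof}
Let $x\in\Reach(\cE)$. We construct a feasible point of \eqref{eq:lp}.

\emph{The knots.} Replace $\cE$ by $\cE\cap[-Q,Q]^D$. This keeps
$x\in\Reach(\cE)$ and removes probability at most $De^{-Q^2/2}\le Q^{-5}$. As
$\alpha>1/Q$, we still have $\log(1/\gamma(\cE))\le\log(1/\alpha)+Q^{-3}$. Let
$w^\circ$ be the center of $\cE$, put $\eta=Q^{-7}$, and let
\[
 \cE'=(1-\eta)\cE+\eta w^\circ=\textstyle\prod_sI_s'.
\]
The map $w\mapsto(1-\eta)w+\eta w^\circ$ has Jacobian $(1-\eta)^D$ and increases
$|w|^2$ by at most $\eta DQ^2$. Therefore
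$\log(1/\gamma(\cE'))\le\log(1/\alpha)+2Q^{-3}$.

Let $t_{s,j}$ be the $j/q$ quantile of $\gamma$ conditioned on $I_s'$. Each cell
between consecutive knots has Gaussian measure at least $1/(2Qq)$, and hence
length at least $q^{-2}$. On a cell of length $\Delta$, the density of $\nu_s$
is at most $e^{Q\Delta}$ times the conditioned Gaussian density. Summing over
the cells gives
\begin{equation}\label{eq:klknots}
 \KL(\nu_s\|\gamma)\le\log(1/\gamma(I_s'))+2Q^2/q .
\end{equation}
Thus $\KL(\nu\|\gamma)\le\log(1/\alpha)+3Q^{-3}$, and \eqref{eq:lp-a} holds.

\emph{The map $\opR$.} Define $y(v)\in\cE$ by
$t(v)=(1-\eta)y(v)+\eta w^\circ$. If $Q<Q_0$, then $d=D$, and
$\opR f=f(y(v))$ has properties (i)--(iii) for any box.

Suppose $Q\ge Q_0$, where we may assume that $Q_0$ forces $r\ge2$. Then
$I_s'\supseteq[-1,1]$, so $\gamma(I_s')\ge1/2$. Each tail probability of
$t_{s,v_s}$ exceeds that of the conditioned Gaussian by at most $1/q$. Hence
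$\Prob(|t_{s,v_s}|>z)\le2e^{-z^2/2}+2/q$. Since $|y_s-t_{s,v_s}|\le1$ and
$(z-1)^2/2\ge z^2/4-1/2$, this implies \eqref{eq:tail}. We take $\opR$ from
Theorem~\ref{thm:transfer}.

\emph{The policy.} Take a causal policy that is feasible on $\cE$, and let $u^*$
be the multi-affine function that agrees with it at the vertices of $\cE$. Then
$u^*$ is causal. Each $f_i(w)=g_i(x,u^*(w),w)$ is multi-affine and nonnegative
at the vertices, so it is nonnegative on $\cE$. Let $f_i$ attain its maximum
$f_i^{\max}$ over $\cE$ at $w^i$. The reflected point $2w^\circ-w^i$ also lies
in $\cE$. Define the constant input sequence
\[
 \bar u=\frac1{2J}\sum_{i=1}^J\big(u^*(w^i)+u^*(2w^\circ-w^i)\big).
\]
Then $g_i(x,\bar u,w^\circ)$ is an average of $2J$ values of $f_i$, one of which
is $f_i^{\max}$. Put
\[
 u(v)=(1-\eta)\,\opR u^*+\eta\bar u,\qquad
 \beta_i=\eta\,g_i(x,\bar u,w^\circ),
\]
where $\opR$ acts entrywise. The rule $u$ is causal by (ii), and
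$Q^{-9}f_i^{\max}\le\beta_i\le\eta f_i^{\max}$. By linearity and (i),
\[
 \Phi_i=(1-\eta)\,\opR f_i+\beta_i .
\]
If $f_i^{\max}=0$, then $\Phi_i$ and $\beta_i$ vanish, and \eqref{eq:lp-b} and
\eqref{eq:lp-c} hold. Otherwise apply (iii) to $f_i/f_i^{\max}$. With
\eqref{eq:coef} it gives $|\Phi_i|_c\le2^dQ^{7d}f_i^{\max}\le\Gamma\beta_i$,
which is \eqref{eq:lp-b}. It also gives
$\E(\beta_i-\Phi_i)_+\le Q^{-15}f_i^{\max}\le Q^{-6}\beta_i$. Now
\eqref{eq:lp-c} follows from \eqref{eq:sample} applied to $\Phi_i/\beta_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The program has size $Q^{O(d)}$. This is $Q^{O(1/\kappa^2)}$ if $Q\ge Q_0$, and
is bounded in terms of $\kappa$ otherwise. The remaining claims are
Lemma~\ref{lem:sample} and Propositions~\ref{prop:sound}
and~\ref{prop:complete}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $\kappa=K^{-1/2}$. Let $T=D$ in case (a) and $T=N$ in case (b). Every side
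$I$ of the box has $\gamma(I)^T\ge\alpha>1/Q$, so
$1-\gamma(I)\le K(\log T)/T$. The Gaussian tail beyond $\sqrt{\log T}$ has
measure $T^{-1/2-o(1)}$. So for $T$ large in terms of $K$, the side $I$ contains
$\pm\sqrt{\log T}$, and hence $[-r,r]$. Enlarge $Q_0$ so that $Q\ge Q_0$ forces
$T$ to be this large. The case $Q<Q_0$ is covered by the second statement of
Proposition~\ref{prop:complete}.
\end{proof}

\section{Low-degree operators that almost preserve positivity}
\label{sec:operators}

The operator $\opT_\delta$ preserves positivity but has infinite degree. We show
that an operator of degree $2\ell$ with a comparable linear part can preserve
positivity up to an error exponentially small in $\ell/\delta^2$. For
comparison, the $L^2$ estimate for truncating $\opT_\delta$ at that degree gives
only $\delta^{2\ell+1}$.

\begin{theorem}\label{thm:kernel}
Let $\ell\ge1$ be an integer and $0<\delta\le1/(2\ell)$. There is an operator
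$\opK=\sum_{j=0}^{2\ell}c_j\Pi_j$, with $c_0=1$, $c_1=\delta/4$ and
$0\le c_j\le\delta^j$ depending only on $\ell$ and $\delta$, such that in every
dimension
\[
 \E(\opK f)_-\le e^{-\ell/(8\delta^2)}\qquad
 \text{for all measurable $f$ with $0\le f\le1$.}
\]
\end{theorem}

\subsection{Degree two}

Let $\opA=\Pi_0+\delta\Pi_1+\delta^2\Pi_2$ and
$\epsilon_\delta=\delta^2e^{-1/(4\delta^2)}$.

\begin{lemma}\label{lem:quadratic}
If $f\in L^2(\gamma)$ and $f\ge0$, then
$\|(\opA f)_-\|_2\le\epsilon_\delta\|f\|_2$.
\end{lemma}

\begin{proof}
We may assume $\E f=1$. Let $\mu$ and $\Sigma\succ0$ be the mean and covariance
of the probability measure $f\gamma$. Then $\Pi_1f(z)=\mu^\top z$ and
\[
 \Pi_2f(z)=\tfrac12\,\mathrm{tr}\big[(\Sigma+\mu\mu^\top-I)(zz^\top-I)\big]
 =\tfrac12(\mu^\top z)^2-Z(z),
\]
where $Z(z)=\frac12\big(|\mu|^2+\mathrm{tr}(\Sigma-I)-z^\top(\Sigma-I)z\big)$.
Since $1+a+a^2/2\ge1/2$ for real $a$, we have $\opA f\ge\frac12-\delta^2Z$.
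A Gaussian integral, (P2) and Jensen's inequality give
\[
 \log\E e^Z=\tfrac12\big(|\mu|^2+\mathrm{tr}(\Sigma-I)-\log\det\Sigma\big)
 \le\E[f\log f]\le\log\E f^2 .
\]
Since $a_+\le e^{a/2}$ for real $a$,
\[
 (\opA f)_-\le\delta^2\big(Z-1/(2\delta^2)\big)_+\le\epsilon_\delta\,e^{Z/2}.
\]
Squaring and integrating proves the lemma.
\end{proof}

\subsection{Higher degree}

We now split the Gaussian vector into independent pieces and apply $\opA$ to
$\ell$ of them. The error stays about the same, but it is measured in much
stronger norms. Put $\sigma=1+1/\ell$ and $\sigma'=\ell+1$, which are conjugate
exponents. Define $\opK_0=\sum_{j=0}^{2\ell}\lambda_j\Pi_j$ by
\begin{equation}\label{eq:generating}
 \sum_j\lambda_j\frac{z^j}{j!}
 =\Big(1+\frac{\delta z}{2\ell}+\frac12\Big(\frac{\delta z}{2\ell}\Big)^2\Big)^{\ell}.
\end{equation}
Then $\lambda_0=1$ and $\lambda_1=\delta/2$. Comparing coefficients with
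$e^{\delta z/2}$ gives $0\le\lambda_j\le(\delta/2)^j$.

\begin{lemma}\label{lem:boost}
If $\delta\le1/(2\ell)$, $f\in L^2(\gamma)$ and $f\ge0$, then
$\|(\opK_0f)_-\|_{\sigma'}\le\ell\,2^{\ell-1}\epsilon_\delta\|f\|_\sigma$.
\end{lemma}

\begin{proof}
Let $h\in L^2(\gamma)$ be nonnegative, and let $\xi_0,\dots,\xi_\ell$ be
independent standard Gaussian vectors. Define
\[
 F(\xi_1,\dots,\xi_\ell)=\E_{\xi_0}\,
 f\Big(\frac{\xi_0}{\sqrt2}+\frac{\xi_1+\dots+\xi_\ell}{\sqrt{2\ell}}\Big),
\]
and define $H$ from $h$ in the same way. Let $\opA_i$ denote $\opA$ acting on
$\xi_i$. We claim that
\begin{equation}\label{eq:lift}
 \langle h,\opK_0f\rangle=\langle H,\opA_\ell\cdots\opA_1F\rangle .
\end{equation}
Both sides are continuous bilinear forms on $L^2(\gamma)$. It therefore suffices
to check $f=\psi_a$ and $h=\psi_b$, where the functions
$\psi_a(z)=\exp(a^\top z-|a|^2/2)$ span a dense subspace. We have
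$\langle\psi_b,\Pi_j\psi_a\rangle=(a^\top b)^j/j!$ and
$F=\prod_i\psi_{a/\sqrt{2\ell}}(\xi_i)$. So \eqref{eq:lift} is
\eqref{eq:generating} at $z=a^\top b$.

\emph{Removing the negative parts.} Put $F_0=F$, $F_i=(\opA_iF_{i-1})_+$ and
$R_i=(\opA_iF_{i-1})_-$. Then
\[
 \opA_\ell\cdots\opA_1F=F_\ell-\sum_{i=1}^\ell\opA_\ell\cdots\opA_{i+1}R_i .
\]
The operators $\opA_i$ are self-adjoint and $\langle H,F_\ell\rangle\ge0$. With
$H_i=\opA_{i+1}\cdots\opA_\ell H$, it follows that
\begin{equation}\label{eq:errors}
 \langle h,\opK_0f\rangle\ge-\sum_{i=1}^\ell\langle H_i,R_i\rangle .
\end{equation}
Fix $i$, and write $[\,\cdot\,]$ for the $L^2$ norm in $\xi_i$ with the other
variables fixed. Lemma~\ref{lem:quadratic} gives
$[R_i]\le\epsilon_\delta[F_{i-1}]$, and so
\begin{equation}\label{eq:oneerror}
 |\langle H_i,R_i\rangle|\le\epsilon_\delta\,\E\big([F_{i-1}]\,[H_i]\big).
\end{equation}

\emph{The variables other than $\xi_i$.} Let $g$ be Hilbert space valued. Two
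applications of (P1) with $\varrho^2=1/\ell$ give
$\|\Pi_jg\|_{\sigma'}\le\ell^{j/2}\|\Pi_jg\|_2\le\ell^j\|g\|_\sigma$. Hence
\[
 \|\opA g\|_{\sigma'}\le(1+\delta\ell+\delta^2\ell^2)\|g\|_\sigma
 \le2\|g\|_\sigma .
\]
We use this with values in $L^2(\xi_i)$. Taking a positive part does not
increase $[\,\cdot\,]$, so for $1\le j<i$,
\[
 \|[F_j]\|_{L^{\sigma'}(\xi_j)}\le2\,\|[F_{j-1}]\|_{L^\sigma(\xi_j)} .
\]
Take the $L^{\sigma'}$ norm in $\xi_1,\dots,\xi_{j-1}$. Since
$\sigma\le\sigma'$, Minkowski's integral inequality lets us move it inside the
$L^\sigma(\xi_j)$ norm on the right. Induction on $j$ gives the first of the
following bounds, and the same argument gives the second:
\[
 \|[F_{i-1}]\|_{<,\sigma'}\le2^{i-1}\|[F]\|_{<,\sigma},\qquad
 \|[H_i]\|_{>,\sigma'}\le2^{\ell-i}\|[H]\|_{>,\sigma}.
\]
Here $<$ marks a norm in $\xi_1,\dots,\xi_{i-1}$, and $>$ marks a norm in
$\xi_{i+1},\dots,\xi_\ell$. By H\"older's inequality twice and Minkowski's once,
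\begin{align}
 \E\big([F_{i-1}]\,[H_i]\big)
 &\le\big\|\,\|[F_{i-1}]\|_{<,\sigma'}\big\|_{>,\sigma}\;
     \big\|\,\|[H_i]\|_{<,\sigma}\big\|_{>,\sigma'}\nonumber\\
 &\le\big\|\,\|[F_{i-1}]\|_{<,\sigma'}\big\|_{>,\sigma}\;
     \big\|\,\|[H_i]\|_{>,\sigma'}\big\|_{<,\sigma}
 \le2^{\ell-1}\|[F]\|_\sigma\|[H]\|_\sigma .\label{eq:mixed}
\end{align}

\emph{The variable $\xi_i$.} With the other variables fixed, we have
$F=(\opT_\varrho\tilde f)(\xi_i)$, where
\[
 \tilde f(z)=f\Big(\sqrt{\tfrac12+\tfrac1{2\ell}}\;z
 +\tfrac1{\sqrt{2\ell}}\textstyle\sum_{j\ge1,\,j\ne i}\xi_j\Big),
 \qquad\varrho^2=\frac1{\ell+1}\le\sigma-1 .
\]
By (P1), $[F]\le\|\tilde f\|_\sigma$. Integrating the $\sigma$-th power over the
other variables gives $\|[F]\|_\sigma\le\|f\|_\sigma$. Likewise
$\|[H]\|_\sigma\le\|h\|_\sigma$. Combining this with
\eqref{eq:errors}--\eqref{eq:mixed},
\[
 \langle h,\opK_0f\rangle\ge-\ell\,2^{\ell-1}\epsilon_\delta
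 \|f\|_\sigma\|h\|_\sigma .
\]
Take $h=(\opK_0f)_-^{\,\ell}$, which is in $L^2(\gamma)$ because $\opK_0f$ is a
polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Let $\opK=(\opK_0+\Pi_0)/2$, which has the stated coefficients. Since
$\delta\le1/(2\ell)$, we have
$\ell\,2^{\ell-1}\delta^2\le2^{\ell-3}\le e^{\ell^2/2}\le e^{1/(8\delta^2)}$.
So the constant in Lemma~\ref{lem:boost} is at most $e^{-1/(8\delta^2)}$. We may
assume $\E f>0$. Then
\[
 2(\opK f)_-=\big((\opK_0f)_--\E f\big)_+
 \le\frac{(\opK_0f)_-^{\,\ell+1}}{(\E f)^\ell}.
\]
Integrate, apply Lemma~\ref{lem:boost}, and use
$\|f\|_\sigma^{\ell+1}=(\E f^\sigma)^\ell\le(\E f)^\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{sub:transfer}

Put $\theta=10^{-3}$. Call coordinate $s$ \emph{small} if $|y_s|\le\theta r$,
and \emph{large} otherwise. On the small coordinates there is room inside the
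box to apply Theorem~\ref{thm:kernel}. The large coordinates are substituted
exactly, and they are rare enough that interactions among many of them can be
discarded.

Let $a\ge1$ be an absolute integer constant, chosen in Step 1. Put
\[
 \delta=20a/r,\qquad\ell=\lceil128\,(20a)^2/\kappa^2\rceil .
\]
Throughout, $Q$ is large in terms of $\kappa$, and hence so is $r$. In
particular $\delta\le1/(2\ell)$. The operator $\opK$ of
Theorem~\ref{thm:kernel} then satisfies
\begin{equation}\label{eq:kerror}
 \E(\opK g)_-\le Q^{-16}\qquad\text{whenever }0\le g\le1 .
\end{equation}

\emph{Step 1: coupling a small coordinate with a Gaussian.} Let $\Psi$ be the
odd polynomial obtained by applying $\opK$ to the function $\frac r2\sin z$ of
one variable. Let $Z$ be standard Gaussian. The monic Hermite polynomials
satisfy $\mathrm{He}_j'=j\,\mathrm{He}_{j-1}$ and
\[
 \mathrm{He}_j(z)=\E(z+\mathrm iZ)^j,\qquad
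 \sin z=e^{-1/2}\sum_{j\text{ odd}}(-1)^{(j-1)/2}\frac{\mathrm{He}_j(z)}{j!}.
\]
Using $c_1=\delta/4$ and $0\le c_j\le\delta^j$, we get
\[
 \Psi'(z)\ge\frac{r\delta}{2\sqrt e}
 \Big(\frac14-\big(\E e^{\delta(|z|+|Z|)}-1\big)\Big).
\]
If $\delta(|z|+1)\le1/20$, then $\E e^{\delta|Z|}\le e^\delta$, so the
expectation above is at most $e^{1/20}$ and $\Psi'(z)\ge r\delta/20=a$. Thus
$\Psi(z)\ge az$ for $0\le z\le r/(400a)-1$. For $0\le z\le2\theta r$ and large
$r$, this range contains $z/a+2$. Therefore
\begin{equation}\label{eq:stoploss}
 \E\big(\pm\Psi(Z)-z\big)_+\ge a\,\Prob\big(z/a+1\le Z\le z/a+2\big)
 \ge\frac{a\,e^{-4}}{\sqrt{2\pi}}\,e^{-z^2/a^2}.
\end{equation}

By \eqref{eq:tail}, coordinate $s$ is small with probability at least $1/2$, and
$\Prob(|y_s|>z\mid\text{small})\le10e^{-z^2/4}$ for all $z\ge0$. Work
conditionally on this event, and let $Y_s=y_s-\E[y_s\mid\text{small}]$. The tail
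bound gives an absolute constant $C$ with $\E(\pm Y_s-z)_+\le Ce^{-z^2/C}$ for
$z\ge0$. These expectations vanish for $z\ge2\theta r$. Choose $a$ so that
$a^2\ge C$ and $ae^{-4}\ge C\sqrt{2\pi}$. By \eqref{eq:stoploss}, (P3) applies
to $Y_s$ and $\Psi(Z)$. Drawing $Z$ from its conditional law given $\Psi(Z)$, we
obtain a variable $\zeta_s$ that is standard Gaussian given that $s$ is small,
and satisfies
\begin{equation}\label{eq:coupling}
 \E[\Psi(\zeta_s)\mid v_s]=Y_s\qquad\text{when $s$ is small.}
\end{equation}
When $s$ is large, let $\zeta_s$ be a standard Gaussian independent of $v_s$.
Take the pairs $(v_s,\zeta_s)$ independent over $s$.

\emph{Step 2: an operator without a degree bound.} Let $\iota_s$ be the
indicator that $s$ is small. Let $\mathcal G$ be generated by all the $\iota_s$
and by the symbols of the large coordinates. By construction $\zeta$ is a
standard Gaussian vector independent of $\mathcal G$. Put
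$\bar y_s=\E[y_s\mid\mathcal G]$, and for $\xi\in\R^D$ define
\[
 \omega_s(\xi)=\bar y_s+\iota_s\,\frac r2\sin\xi_s .
\]
If $s$ is large, then $\omega_s=y_s$. If $s$ is small, then
$|\omega_s|\le\theta r+r/2\le r$. So $\omega(\xi)\in\cE$ always. Define
\[
 \opR_\infty f=\E\big[\opK(f\circ\omega)(\zeta)\ \big|\ v\big],
\]
where $\opK$ acts on $\xi$ with $\mathcal G$ held fixed.

This map is linear and fixes constants. By \eqref{eq:coupling},
$\opR_\infty w_s=\bar y_s+\iota_s\E[\Psi(\zeta_s)\mid v_s]=y_s$. It has property
(ii), because Hermite projections introduce no new variables and the pairs
$(v_s,\zeta_s)$ are independent. If $0\le f\le1$ on $\cE$, then Jensen's
inequality and \eqref{eq:kerror}, applied conditionally on $\mathcal G$, give
\begin{equation}\label{eq:rinfty}
 \E(\opR_\infty f)_-\le Q^{-16}.
\end{equation}

\emph{Step 3: truncation.} Let $\mu_s=\E y_s$. By \eqref{eq:tail} and
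$|y_s|\le Q$, we have $|\mu_s|\le8\le r/2$. Expand
\[
 f=\sum_{S\subseteq\{1,\dots,D\}}\hat f(S)\,\pi_S,\qquad
 \pi_S(w)=\prod_{s\in S}\frac{2(w_s-\mu_s)}r .
\]
The cube $\mu+[-r/2,r/2]^D$ lies in $\cE$. If $0\le f\le1$ on $\cE$, Parseval's
identity on the vertices of this cube gives $\sum_S\hat f(S)^2\le1$. Put
$\chi_S=\opR_\infty\pi_S$, which depends only on the symbols in $S$, and define
\[
 \opR f=\sum_{|S|\le d_0}\hat f(S)\,\chi_S,\qquad
 d_0=\max\big\{4\ell,\ \lceil512/(\theta\kappa)^2\rceil\big\}.
\]
Then $\opR f\in\cP_{d_0}$, and $\opR$ has properties (i) and (ii). It remains to
prove (iii).

The variable $X_s=2(\bar y_s-\mu_s)/r$ has mean zero. On the small event,
$\bar y_s$ equals a constant of absolute value at most $\theta r$. Comparing
$\bar y_s$ with that constant and integrating \eqref{eq:tail} gives
\[
 \E X_s^2\le\frac{16}{r^2}\,\E\big[y_s^2;\ |y_s|>\theta r\big]
 \le\frac{16}{r^2}\Big((4\theta^2r^2+16)e^{-\theta^2r^2/4}+2Q^{-5}\Big)
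 \le\rho^2,\qquad\rho=Q^{-\theta^2\kappa^2/8}.
\]
Expanding the product that defines $\pi_S\circ\omega$,
\begin{equation}\label{eq:expand}
 \opK(\pi_S\circ\omega)(\zeta)=\sum_{T\subseteq S}\
 \prod_{s\in S\setminus T}X_s\ \prod_{s\in T}\iota_s\cdot
 \opK\Big(\prod_{s\in T}\sin\xi_s\Big)(\zeta).
\end{equation}
The last factor depends only on $(\zeta_s)_{s\in T}$, is odd in each of these
variables, and has $L^2$ norm at most one. It vanishes if $|T|>2\ell$, because
the product of sines has no Hermite component of degree below $|T|$.

For any $s\in S$, each term of \eqref{eq:expand} integrates to zero over the
pair $(v_s,\zeta_s)$. This follows from $\E X_s=0$ if $s\notin T$. If $s\in T$,
it follows from oddness and the independence of $\iota_s$ and $\zeta_s$. Hence
$\chi_S$ has mean zero in each $v_s$ with $s\in S$, and the functions $\chi_S$
are mutually orthogonal. Equation \eqref{eq:expand} also gives
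\[
 \|\chi_S\|_2\le2^{|S|}\rho^{(|S|-2\ell)_+}.
\]
For large $Q$ we have $\rho\le1/16$. If $|S|>d_0$, the bound is then at most
$(2\rho^{1/2})^{|S|}\le\rho^{d_0/4}\le Q^{-16}$. By orthogonality,
$\|\opR_\infty f-\opR f\|_2\le Q^{-16}$. With \eqref{eq:rinfty}, this gives
$\E(\opR f)_-\le2Q^{-16}\le Q^{-15}$.

Finally, every symbol has probability at least $1/(2q)$. So for $|S|\le d_0$,
\[
 \|\chi_S\|_\infty\le(2q)^{d_0/2}\|\chi_S\|_2\le Q^{5d_0}.
\]
There are at most $Q^{2d_0}$ such sets and $|\hat f(S)|\le1$. Hence
$\|\opR f\|_\infty\le Q^{7d_0}$, which completes the proof. \qed

\section{Computational challenges for ellipsoidal disturbance sets}
\label{sec:hard}

In the coordinates of \eqref{eq:system}, the confidence ellipsoid of
\cite{gleason} is a centered ball. When $p$ is large, a typical disturbance lies
close to its boundary, so the surplus used above is absent. The next theorem
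addresses Problem~\ref{prob:ball}.

\begin{theorem}\label{thm:hard}
Let $\mathcal B\subset\R^p$ be the centered ball with
$\gamma(\mathcal B)=0.9^{1/N}$. Under Assumption~\ref{as:main}, it is \#P-hard
under polynomial-time Turing reductions to distinguish
$x\in\Reach(\mathcal B^N)$ from $V(x)\le0.1$. This holds even if $n$, $m$, $p$
and $J$ are bounded by a fixed power of $N$. In particular, membership is
\#P-hard for any choice of sets $\cS$ with
$\Reach(\mathcal B^N)\subseteq\cS\subseteq\cL(0.2)$.
\end{theorem}

\begin{proof}
\emph{A game.} Counting independent sets in graphs of maximum degree three is
\#P-complete \cite{greenhill}. For a graph on $n_0$ vertices, the count is the
sum over $z\in\{0,1\}^{n_0}$ of $\varphi(z)=\prod_{\{i,j\}}(1-z_iz_j)$, where
the product runs over the edges. By the Chinese remainder theorem, it suffices
to test claimed values of this sum modulo the first $n_0$ primes above $60n_0$.

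Fix such a prime and apply the sum-check protocol \cite{lfkn}. In round $j$ the
prover names a polynomial of degree at most three, whose values at $0$ and $1$
must add up to the current claim. The verifier tosses
$\lceil\log_2(30n_0)\rceil$ public coins to obtain a field element $z_j$, and
the value at $z_j$ becomes the new claim. After $n_0$ rounds the claim is
compared with $\varphi(z)$. With an honest prover, a true claim is always
accepted. Distinct cubics agree in at most three points, so a false claim is
accepted with probability at most $0.1$, whatever the prover does.

A verifier that may reread earlier coins needs to store only a constant number
of field elements. The game is therefore a walk on a layered graph of polynomial
size, with $T\ge n_0$ layers of three types. A \emph{toss} layer reveals one
coin and leaves the position unchanged. In a \emph{choice} layer the prover
picks an outgoing edge. In a \emph{read} layer each node has edges labeled $0$
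and $1$, and the walk follows the value of a specified earlier coin.

\emph{The system.} We run $p$ copies of the game. For each copy, the inputs
specify a unit flow through the graph, one layer at a time. Let $\eta=1/(20T)$.
At a toss layer, let $\xi\in\R^p$ be the current disturbance vector. The coin of
copy $j$ is $b_j=\mathbf 1[\xi_j>0]$. In the next time step the controller must
supply reports $\hat b_j\in[0,1]$ and numbers $h_j$ with
\begin{equation}\label{eq:report}
 h_j\ge2\lambda\xi_j-\lambda^2\hat b_j,\qquad
 h_j\ge-2\lambda\xi_j-\lambda^2(1-\hat b_j),\qquad
 \sum_jh_j\le(1+\eta^3)p,
\end{equation}
for all multiples $\lambda$ of $\eta^2$ in $[0,2p]$. At a read layer, the flow
on the edges labeled $1$ must equal the report of the specified coin. All flow
must end at accepting nodes. The state starts at $x=0$ and records all past
inputs and disturbances, so these requirements define a polyhedral target tube.
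We take $\cU=[0,2p]^m$, and we have $T\le N\le2T$.

Call $w$ \emph{typical} if every $w_k$ satisfies
$\big||w_k|^2-p\big|\le\eta^3p$ and has at most $\eta p$ coordinates in
$[-\eta,\eta]$. By Chebyshev's inequality there is $p\ge80T$, polynomial in $T$,
for which $w$ is typical with probability at least $0.95$. In particular, the
squared radius of $\mathcal B$ is at most $(1+\eta^3)p$.

\emph{True claims.} Take $\hat b_j=b_j$ and $h_j=\xi_j^2$, and let each flow
follow the honest prover. All constraints hold for every $w\in\mathcal B^N$.

\emph{False claims.} Suppose $w$ is typical and \eqref{eq:report} holds. Put
$e_j=|\hat b_j-b_j|$. Choosing $\lambda\in[\,|\xi_j|,|\xi_j|+\eta^2]$ in
\eqref{eq:report} gives $h_j\ge\xi_j^2-\eta^4+\xi_j^2e_j$. Summing gives
$\sum_j\xi_j^2e_j\le3\eta^3p$, and hence $\frac1p\sum_je_j\le4\eta$.

Give each node of a copy the prover's optimal acceptance probability from that
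node, given the true coins so far. Let $W$ be the flow-weighted value of the
current layer, averaged over the copies and frozen once a constraint is
violated. Initially $W\le0.1$, and success requires $W=1$ at the end. A choice
layer does not increase $W$. At a read layer, copy $j$ sends flow $e_j$ along
wrong edges, so for typical $w$ the increase is at most $4\eta$. At a toss
layer, $W$ changes by an average of $p$ conditionally independent centered terms
in $[-1,1]$. The sum of the toss changes has variance at most $T/p$, so it
exceeds $1/2$ with probability at most $0.05$. Outside an event of probability
$0.1$, therefore, $W\le0.1+4\eta T+0.5<1$ throughout. Hence $V(x)\le0.1$.
\end{proof}

\begin{remark}\label{rem:cube}
Membership in $\Reach([-r,r]^D)$ is also \#P-hard, for any rational $r>0$. Take
$p=1$ and replace \eqref{eq:report} by $\hat b=(\xi+r)/(2r)$. For a true claim,
the honest prover is feasible at the vertices, and its multi-affine interpolant
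is feasible on the cube. For a false claim, a uniformly random vertex makes $W$
a supermartingale, so no policy succeeds at every vertex. Thus the tractable set
$\cS$ lies between a robust reach set and a stochastic reach set that are both
intractable in general.
\end{remark}

\section{Example}\label{sec:example}

The first inclusion in \eqref{eq:sandwich} can be far from an equality. Consider
the scalar system $x_{k+1}=x_k+w_k$ without inputs, with the single requirement
$|x_N|\le N^{2/3}$. Let $\alpha=0.9$, $\epsilon=0.1$ and $Q=N$, with $N$ large.
Every side of a box of probability $0.9$ is longer than $3$, so every such box
has an empty disturbance minimal reach set.

Now take as knots the quantiles of $\gamma$ conditioned on
$[-4\sqrt{\log N},4\sqrt{\log N}]$, and let $\beta_1=\beta_2=N^{2/3}/4$. Then
\eqref{eq:lp-a} holds by \eqref{eq:klknots}. For $|x|\le N^{2/3}/2$, constraint
\eqref{eq:lp-b} holds by \eqref{eq:coef}, and
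\[
 (\beta_i-\Phi_i)_+\le\Big(\Big|\sum_st_{s,v_s}\Big|-N^{2/3}/4\Big)_+ .
\]
By Hoeffding's inequality, the mean of the right side decays faster than any
power of $N$. So \eqref{eq:sample} implies \eqref{eq:lp-c}, and with high
probability $\cS\supseteq[-N^{2/3}/2,\,N^{2/3}/2]$.

\section{Conclusion}\label{sec:conclusion}

For linear systems with Gaussian noise and polyhedral constraints, the guarantee
of the Lagrangian method with time-invariant boxes can be obtained without
vertex-facet enumeration. When the problem dimensions and $1/\epsilon$ are
bounded by a fixed power of the horizon, one randomly generated linear program
of polynomial size covers all such boxes, loses only $\epsilon$ in probability,
and returns feedback controllers. For the confidence ellipsoid the corresponding
task is \#P-hard.

Our constants are not optimized and are far too large for implementation.
However, Proposition~\ref{prop:sound} holds for every $d\ge1$, so any smaller
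degree still gives a valid underapproximation. It remains open how small the
degree can be made, whether the sampling can be derandomized, and whether the
width condition in Theorem~\ref{thm:main} can be removed. Polytopic disturbance
sets other than boxes in the independent noise coordinates are also not covered.

\end{document}
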